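# Batch Size Sets the Depth Exponent of Maximal-Update Learning Rates in ReLU MLPs and CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximal-update learning rate of a plain ReLU network decays as $L^{-3/2}$ in the depth $L$, and the mini-batch size $B$ has been treated as affecting only the prefactor. We ask which part of the mini-batch gradient produces this exponent. For infinitely wide MLPs and circularly padded CNNs, we compute the one-step update budget exactly and extract three terms with explicit constants. Sampling noise contributes order $L^3/B$, a mean residual $m$ contributes order $\|m\|^2L^3$, and the dependence of the labels on the inputs contributes only order $L^2$. For balanced labels and vanishing initial logits, the learning rate therefore has order $\sqrt B\,L^{-3/2}$ when $B\ll L$ and order $L^{-1}$ when $B\gg L$. The constant in the second law is set by a Coulomb-type energy of the labels. On data of dimension $\beta<1$ this energy diverges, and the large-batch exponent becomes $-(3-\beta)/2$.

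## 1 Introduction

Learning-rate sweeps are expensive on large models, so one would like to tune a small model and rescale. Maximal Update Parametrization (μP) does this across width by holding the size of feature updates fixed (Yang et al., 2021). Across depth, the same principle gives a rate proportional to $L^{-3/2}$ for a ReLU MLP updated on one example (Jelassi et al., 2023).

Wu et al. (2026) average the update energy over layers, a criterion they call arithmetic-mean μP (AM-μP), and propose $-3/2$ as an exponent shared by several architectures. In their CNN law, the batch size enters through a factor $1+O(1/B)$. A remark in their appendix adds that, if the mean-gradient contribution vanishes, the prefactor may gain a factor $\sqrt B$ while the exponent stays the same.

This raises a question. A mini-batch gradient is the sum of a population gradient and sampling noise. *Do the two parts have the same depth exponent?*

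For balanced labels they do not. The population gradient has exponent $-1$, and the exponent $-3/2$ comes from the noise.

The mechanism is as follows. Layer $h$ adds an energy of order $h^2$ times the squared norm of the batch-averaged backward signal. The backward signals of two distinct inputs have correlation $(h/L)^3$ to leading order, whatever the inputs are. Balanced labels cancel this common part. What remains is a diagonal term of order $1/B$ and an input-dependent correction of order $1/L$.

**Main contributions.**

- We give an exact infinite-width formula for the AM-μP budget of ReLU MLPs and CNNs at every depth and batch size (Proposition 1).
- We prove a three-term depth law, uniform in the batch size and the label imbalance. For balanced labels, the exponent changes from $-3/2$ to $-1$ at a batch size linear in depth (Propositions 2 and 3).
- We show that the data can change the exponent. Every value in $(-3/2,-1]$ occurs for the same architecture (Proposition 4).
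- We show that an uncentered fan-in head restores $-3/2$ at every batch size, because its random initial output acts as a label imbalance (Proposition 5).

**Organization.** Sec. 2 discusses earlier work. Sec. 3 gives the setting and results, and Sec. 4 draws out their experimental implications. Secs. 5 and 6 contain conclusions and limitations. All proofs are in the appendices.

## 2 Related Works

**Maximal updates and depth.** Jelassi et al. (2023) derive the cubic growth of the update energy for a batch of one, measured on the training input. Chizat and Netrapalli (2024) explain it through the angle between feature updates and the backward pass. They also use a batch of one, and name large batches as a next direction. Chen et al. (2024) and Wu et al. (2026) carry the cubic rule to other architectures, and Zhang et al. (2026) assume it along paths to build a calculus for general graphs. Residual networks with small branches have a separate theory (Bordelon et al., 2024; Yang et al., 2023). We know of no earlier result in which the maximal-update depth exponent depends on the batch size or the data dimension.

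**Kernels at large depth.** We use the arc-cosine kernels (Cho and Saul, 2009) and the neural tangent kernel (Jacot et al., 2018; Arora et al., 2019). It is known that ReLU correlations approach one at rate $h^{-2}$ (Hayou et al., 2019), that the off-diagonal tangent kernel grows as $h/4$ (Huang et al., 2020), and that gradients decorrelate across inputs (Balduzzi et al., 2017).

The closest precursor is Xiao et al. (2020), who find that at criticality the kernel predictor for centered labels decays as $1/L$. That statement concerns the output. Applying the same loss of amplitude to hidden features would suggest the exponent $-1/2$, whereas we find $-1$.

We also borrow the power-series view of deep kernels (Daniely et al., 2016; Liang and Tran-Bach, 2020) and the correspondence between average pooling and translation augmentation (Li et al., 2019).

**Batch-size scaling.** Splitting a second moment into signal and $1/B$ noise is standard and underlies the gradient noise scale of McCandlish et al. (2018). We determine how each part grows with depth for feature updates.

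## 3 Methods

### 3.1 Initialization and architectural conventions

**Networks.** Let $\Lambda$ be a discrete torus with $N$ sites. Let $\mathcal K\subset\Lambda$ be a set of $k$ kernel offsets that contains $0$ and generates $\Lambda$. An MLP is the case $N=k=1$. An input $x$ assigns a unit vector $x(p)\in\mathbb R^{n_0}$ to each site. With $n$ channels and $\phi=\sqrt2\max(0,\cdot)$, set

$$
z^1_p=\sum_{\kappa\in\mathcal K}W^1_\kappa x(p+\kappa),\qquad
z^\ell_p=\sum_{\kappa\in\mathcal K}W^\ell_\kappa\phi(z^{\ell-1}_{p+\kappa}),\qquad
f=\frac1{nN}\sum_pW^{L+1}\phi(z^L_p)\in\mathbb R^{n_{\rm out}}.
$$

The weights are independent centered Gaussians. Their variance is $1/k$ in the first layer, $1/(kn)$ in layers $2,\dots,L$, and $1$ in the head. Moving $\sqrt2$ into the hidden weights gives He initialization and changes their learning rate by a factor of two.

As in Jelassi et al. (2023), the head has mean-field scale, so the initial logits vanish as $n\to\infty$. Sec. 3.5 treats the fan-in head of Wu et al. (2026).

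**Data.** Labels are bounded, and the loss is $\frac12\|f-y\|^2$ or softmax cross-entropy. The initial residual $r=-\nabla_f\,\mathrm{loss}(0,y)$ equals $y$ in the first case and $y-\mathbf 1/n_{\rm out}$ in the second. Write

$$m=\mathbb E\,r,\qquad \sigma^2=\mathbb E\|r\|^2.$$

The labels are *balanced* if $m=0$. This holds for centered regression and for classes of equal frequency.

Let $(\tau_qx)(p)=x(p+q)$, and let $X=\tau_qx$ for an independent uniform shift $q$. Denote the law of $X$ by $\mu$ and put $R(X)=\mathbb E[r\mid X]$. Thus $R\neq0$ exactly when $\mathbb E[r\,F(x)]\neq0$ for some bounded shift-invariant function $F$. Distances are measured by $D(x,x')=\max_p\|x(p)-x'(p)\|$.

### 3.2 The arithmetic-mean budget of a mini-batch

**Setup.** Take one gradient step on the mean loss of $B$ independent examples. Hidden layers use the rate $\eta$, and the first layer uses its μP rate $n\eta$. Following Wu et al. (2026), let $\Delta z^\ell$ be the linearized change of the pre-activations. For an independent input $x$ from the data distribution, define

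$$
S_\ell=\lim_{n\to\infty}\mathbb E\,\frac1{nN}\sum_p\|\Delta z^\ell_p(x)\|^2,\qquad \bar S=\frac1L\sum_{\ell=1}^LS_\ell .
$$

The AM-μP rate $\eta^\star(L,B)$ solves $\bar S=1$.

**Kernels.** Let $\rho(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$, so that $\rho'(\cos\theta)=1-\theta/\pi$. For a function $F$ of two inputs, put

$$PF(x,x')=\frac1k\sum_{\kappa\in\mathcal K}F(\tau_\kappa x,\tau_\kappa x'),$$

and define $P^*$ in the same way with $-\kappa$. The forward, gate, tangent and backward kernels are

$$
\begin{aligned}
&c_1=P\langle x(0),x'(0)\rangle, &&c_{h+1}=P\rho(c_h),\qquad \gamma_h=\rho'(c_h),\\
&\Theta_1=c_1, &&\Theta_{h+1}=c_{h+1}+P(\gamma_h\Theta_h),\\
&\Gamma_L=1, &&\Gamma_{h-1}=P^*(\gamma_h\Gamma_h).
\end{aligned}
$$

**Proposition 1 (Exact budget).** *Obtain $(X_1,r_1)$ and $(X_2,r_2)$ by two independent picks from the batch, each followed by an independent uniform shift. Let $X_0\sim\mu$ be independent, and let a superscript $ij$ denote evaluation at $(X_i,X_j)$. Then*

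$$S_\ell=(k\eta)^2\Big(\sum_{h<\ell}V_h+V_\ell^\circ\Big),$$

*where*

$$
\begin{aligned}
V_h&=\mathbb E\big[\langle r_1,r_2\rangle\,\Theta_h^{01}\Theta_h^{02}\,\Gamma_h^{12}\,(\gamma_h^{01}+\gamma_h^{02}+\gamma_h^{12}-1)\big],\\
V_h^\circ&=\mathbb E\big[\langle r_1,r_2\rangle\,\Theta_h^{01}\Theta_h^{02}\,\Gamma_h^{12}\,\gamma_h^{12}\big].
\end{aligned}
$$

**Proof.** See Appendix A.

The two picks select the same batch member with probability $1/B$. Hence

$$\bar S=(k\eta)^2\Big[\frac1B\,Q_L^1+\Big(1-\frac1B\Big)Q_L^\infty\Big].\tag{1}$$

Here $Q_L^1$ and $Q_L^\infty$ are the values of $\sum_{h\le L}[(1-h/L)V_h+V_h^\circ/L]$ for picks of the same example and of independent examples, respectively. Neither depends on $B$. The case $B=\infty$ is the population gradient.

### 3.3 Depthwise learning-rate scaling at every batch size

**Setup.** In this subsection we assume:

- **(A1)** Almost surely, no nonzero shift fixes $x$.
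- **(A2)** $\iint D^{-1}\,d\mu\,d\mu<\infty$.

Condition (A1) is empty for MLPs. Condition (A2) holds for any bounded density on a compact smooth submanifold of dimension at least two.

Define a reference sequence by $a_1=-1$ and $a_{h+1}=\rho(a_h)$. We write $\asymp$ for bounds in both directions up to positive constants.

**Proposition 2 (Label energy).** *For $x\ne x'$, the limit*

$$s(x,x')=\lim_{h\to\infty}\frac{h^3}{9\pi^2}\big(c_h(x,x')-a_h\big)$$

*exists, is nonnegative, and satisfies $1+s\asymp1/D$. The energy*

$$\mathcal E=\iint s(x,x')\,\langle R(x),R(x')\rangle\,\mu(dx)\,\mu(dx')$$

*is finite, and is strictly positive unless $R=0$ almost everywhere.*

**Proof.** See Appendix B.

**Proposition 3 (Three-term depth law).** *Let $A_N=\frac{2N+5}{672N}$. As $L\to\infty$,*

$$
\frac{\bar S}{(k\eta)^2}=\frac{A_N\sigma^2+o(1)}{B}\,L^3+\Big(1-\frac1B\Big)\Big[\frac{1+o(1)}{336}\,\|m\|^2L^3+\frac{\mathcal E+o(1)}{280}\,L^2\Big].\tag{2}
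$$

*For a fixed input distribution, the errors are uniform over $1\le B\le\infty$ and over all labelings with a given bound on $\|r\|$.*

**Proof.** See Appendix C.

Solving $\bar S=1$ gives the main consequence.

**Corollary (Two exponents).** *Fix balanced labels with $R\ne0$. As $L\to\infty$,*

$$
\eta^\star(L,B)\sim
\begin{cases}
\dfrac1k\sqrt{\dfrac{B}{A_N\sigma^2}}\;L^{-3/2}&\text{if }B/L\to0,\\[3mm]
\dfrac1k\sqrt{\dfrac{280}{\mathcal E}}\;L^{-1}&\text{if }B/L\to\infty.
\end{cases}
$$

*Noise and signal take equal shares of the budget at*

$$B_c\sim\frac{5(2N+5)}{12N}\,\frac{\sigma^2}{\mathcal E}\,L.$$

At fixed $B$, this agrees with the $\sqrt B$ prefactor anticipated by Wu et al. (2026). However, no law of the form $\mathrm{const}\cdot L^{-3/2}(1+O(1/B))$ can hold uniformly here, even though the mean-gradient contribution is nonzero.

**Remark.** The change of exponent does not depend on averaging over layers. Dropping the weight $1-h/L$ in the proof gives (2) for $S_L$, with $A_N,\frac1{336},\frac1{280}$ replaced by $\frac{N+1}{48N},\frac1{48},\frac1{80}$.

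### 3.4 Depthwise learning-rate scaling for low-dimensional data

**Setup.** Inputs closer than about $1/L$ behave in the backward pass like repeated copies of one input. Such pairs matter when (A2) fails. Say that $\mu$ has dimension $\beta$ if balls of radius $\varepsilon\le1$ centered in its support have mass $\asymp\varepsilon^\beta$.

**Proposition 4 (Dependence on dimension).** *Suppose that $\mu$ has dimension $\beta\in(0,1]$, the labels are balanced, and $R$ is continuous and not identically zero on the support of $\mu$. Then*

$$
\eta^\star(L,\infty)=
\begin{cases}
\Theta\big(L^{-(3-\beta)/2}\big),&\beta<1,\\
\Theta\big(L^{-1}(\log L)^{-1/2}\big),&\beta=1.
\end{cases}
$$

**Proof.** See Appendix D.

For an MLP, Cantor measures on a circle, labeled by a centered coordinate, realize every $\beta\in(0,1)$.

### 3.5 Depthwise learning-rate scaling with a fan-in head

**Setup.** Replace $1/n$ by $1/\sqrt n$ in the head, and divide the learning rates by $\sqrt n$ so that the budget has a finite limit.

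**Proposition 5 (Initial logits act as imbalance).** *Under (A1) and (A2), for squared error and uniformly in $B$,*

$$\bar S=(k\eta)^2L^3\Big[\frac{A_N(\sigma^2+n_{\rm out})}{B}+\Big(1-\frac1B\Big)\frac{\|m\|^2+n_{\rm out}}{336}+o(1)\Big].$$

*If a frozen copy of the initial output is subtracted from the model, Propositions 1–4 hold unchanged.*

**Proof.** See Appendix D.

The first statement confirms the CNN exponent of Wu et al. (2026) for their head and supplies the constant. It also identifies the cause. With balanced labels and a large batch, the leading part of the budget is spent on removing the network's own random offset.

## 4 Implications for Experiments

We ran no experiments. The leading terms of (2) are proportional to $L^2(L+L_c)$, where

$$L_c=\frac{(B-1)\,\mathcal E/280}{A_N\sigma^2+(B-1)\|m\|^2/336}.$$

For large $L_0$ and $L$, this gives the transfer rule

$$\eta^\star(L)\approx\eta^\star(L_0)\,\frac{L_0}{L}\sqrt{\frac{L_0+L_c}{L+L_c}}.$$

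Its log–log slope is $-1-\frac{L}{2(L+L_c)}$, which moves from $-1$ to $-3/2$ as the depth passes $L_c$.

The baseline CNN slopes of Wu et al. (2026), between $-1.33$ and $-1.39$, fall in this range. They do not test the prediction, since they come from tuning one-epoch loss at a single batch size with a fan-in head. A direct test would center the initial output and measure $\bar S$ by Jacobian–vector products. For balanced labels and large width and depth, $\bar S/(k\eta L)^2$ should be an affine function of $L/B$, with slope $A_N\sigma^2$ and intercept $\mathcal E/280$.

## 5 Conclusion

In wide ReLU MLPs and CNNs, the cubic growth of the update budget comes from sampling noise and from the mean residual. On data of finite Coulomb energy, the part of the gradient that relates labels to inputs has a budget that grows only quadratically. Depth and batch size therefore cannot be transferred by separate power laws. With balanced labels and zero initial logits, keeping the share of noise fixed requires a batch proportional to depth, and along that path the maximal-update rate scales as $L^{-1}$.

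## 6 Limitations and Future Work

**Training dynamics.** Width tends to infinity before depth, and we give no finite-width error bound. Like the AM-μP criterion itself, the results concern the linearized first step. We make no claim about the full nonlinear step or the loss-optimal rate over a training run.

**Architectures and inputs.** We assume circular padding, a fixed image size and unit-norm pixels. Normalization matters: in an MLP, homogeneity moves $\|x\|$ into the residual, so the relevant imbalance for raw inputs is $\mathbb E[\|x\|\,r]$. Residual networks, Transformers and adaptive optimizers are not covered.

## Notation

Positive constants $c,C$ may depend on $\Lambda$, $\mathcal K$ and the bound on $\|r\|$, but not on the depth or the pair of inputs. We use

$$g_h=\rho'(a_h),\qquad \Pi(h,L)=\prod_{j=h+1}^Lg_j,\qquad \tilde\Gamma_h=\Gamma_h-\Pi(h,L),$$

$$w_L=\min(L,1/D),\qquad I_L=\iint w_L\,d\mu\,d\mu,\qquad \langle F\rangle_R=\iint F(x,x')\langle R(x),R(x')\rangle\,d\mu\,d\mu.$$

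Since $D\le2$, both $w_L$ and $I_L$ are at least $1/2$. The recursions give $|c_h|\le1$, $0\le\gamma_h,\Gamma_h\le1$ and $|\Theta_h|\le h$.

## A Proof of Proposition 1

### A.1 The infinite-width theorem

We use Theorem 2.10 of Yang (2020), with its Box 1 and Remarks 2.11–2.12.

A *program* starts from independent $n\times n$ matrices with i.i.d. $\mathcal N(0,\varsigma^2/n)$ entries, and from initial vectors whose coordinate slices are i.i.d. Gaussian and independent of the matrices. It forms finitely many further vectors by polynomially bounded coordinatewise maps and by multiplication with the matrices or their transposes.

Attach a random variable $[u]$ to each vector $u$. Initial vectors receive their coordinate law, coordinatewise maps act on the variables, and

$$[Wu]=\widehat{[Wu]}+\varsigma^2\sum_{u'}[u']\;\mathbb E\,\frac{\partial[u]}{\partial\widehat{[W^\top u']}}.\tag{3}$$

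The sum runs over earlier products $W^\top u'$, and the same rule holds with $W$ and $W^\top$ exchanged.

The hatted variables are centered and jointly Gaussian, with $\mathbb E\,\widehat{[Wu]}\,\widehat{[Wu']}=\varsigma^2\,\mathbb E[u][u']$. Families belonging to different matrices are independent of each other and of the initial variables; here $W$ and $W^\top$ count as different. For nondifferentiable $[u]$, the expected derivatives are defined by Stein's identity. In particular, the sum in (3) vanishes if $[u]$ is uncorrelated with all the $\widehat{[W^\top u']}$.

The theorem gives $\langle u,u'\rangle/n\to\mathbb E[u][u']$ almost surely for all vectors of the program.

### A.2 The tangent pass

*Step 1: finite-width recursion.* Fix the batch and the input on which the update is measured. Write $z^\ell(x)=z^\ell_0(x)$, so that $z^\ell_p(x)=z^\ell(\tau_px)$. For $i=(b,q)$, put $x_i=\tau_qx_b$, $r_i=r_b$ and $i+\kappa=(b,q+\kappa)$. Let $\hat r_b=-\nabla_f\,\mathrm{loss}(f(x_b),y_b)$. Backpropagation reads

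$$v_i^L=(W^{L+1})^\top\hat r_b,\qquad \delta_i^\ell=\phi'(z^\ell(x_i))\odot v_i^\ell,\qquad v_i^{\ell-1}=\sum_\kappa(W_\kappa^\ell)^\top\delta^\ell_{i-\kappa}.$$

The weight changes are

$$\Delta W^1_\kappa=\frac{\eta}{BN}\sum_i\delta_i^1\,x_i(\kappa)^\top,\qquad \Delta W^\ell_\kappa=\frac{\eta}{BNn}\sum_i\delta_i^\ell\,\phi(z^{\ell-1}(\tau_\kappa x_i))^\top .$$

Hence $u^\ell=\Delta z^\ell/(k\eta)$ satisfies

$$u^\ell(x)=\sum_\kappa W^\ell_\kappa\big(\phi'(z^{\ell-1})\odot u^{\ell-1}\big)(\tau_\kappa x)+\frac1{BN}\sum_i\hat c_\ell(x,x_i)\,\delta_i^\ell,\tag{4}$$

where $\hat c_\ell=P\langle\phi(z^{\ell-1}(x)),\phi(z^{\ell-1}(x'))\rangle/n$. For $\ell=1$, the first sum is absent and $\hat c_1=c_1$.

*Step 2: passage to a program.* The forward pass is a program with $\varsigma^2=1/k$. Its variables $Z^\ell(x)=[z^\ell(x)]$ are centered Gaussians with covariance $c_\ell$, and $\hat c_\ell\to c_\ell$. Also $f\to0$ in probability, so $\hat r_b\to r_b$.

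The vector $u^\ell/\sqrt n$ is linear in the products $\hat c_h\hat r_b$. These products and their coefficient vectors are bounded, uniformly in the data, by polynomials in $\|W^1_\kappa\|/\sqrt n$, $\|W^{L+1}\|/\sqrt n$ and the hidden operator norms $\|W^h_\kappa\|$. All moments of these norms are bounded in $n$. We may therefore replace $\hat c,\hat r$ by $c,r$ and exchange the limit with expectations. After this replacement, the forward pass, the backward pass and (4) form a program.

*Step 3: backward variables.* Put $Y_i^\ell=[v_i^\ell]$. Suppose $Y^\ell$ is centered and independent of the hatted variables of $W^\ell$, as is true for $\ell=L$. Then $[\delta_i^\ell]$ is uncorrelated with those variables, and (3) gives

$$Y_i^{\ell-1}=\sum_\kappa\widehat{[(W_\kappa^\ell)^\top\delta^\ell_{i-\kappa}]}.$$

By downward induction, $Y^\ell$ is a centered Gaussian family independent of $Z^\ell$, with $\mathbb E\,Y_i^\ell Y_j^\ell=\langle r_i,r_j\rangle\Gamma_\ell(x_i,x_j)$.

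*Step 4: tangent variables.* We claim that

$$[u^\ell(x)]=H^\ell(x)+F^\ell(x),\qquad F^\ell(x)=\frac1{BN}\sum_i\Theta_\ell(x,x_i)\,\phi'(Z^\ell(x_i))\,Y_i^\ell,$$

where $H^\ell$ is the sum of the hatted variables arising in (4) and is independent of $(Z^\ell,Y^\ell)$. This holds for $\ell=1$ with $H^1=0$.

Assume it at layer $\ell$. The variable $\widehat{[(W^{\ell+1}_\kappa)^\top\delta_i^{\ell+1}]}$ enters $\phi'(Z^\ell(\tau_\kappa x))[u^\ell(\tau_\kappa x)]$ only through $Y^\ell_{i+\kappa}$, and does so linearly. The expected derivative is $(\gamma_\ell\Theta_\ell)(\tau_\kappa x,\tau_\kappa x_i)/(BN)$. By (3) and (4), the coefficient of $[\delta_i^{\ell+1}]$ in $[u^{\ell+1}(x)]$ is

$$\frac{(P(\gamma_\ell\Theta_\ell)+c_{\ell+1})(x,x_i)}{BN}=\frac{\Theta_{\ell+1}(x,x_i)}{BN}.$$

The families $H^{\ell+1}$ and $Z^{\ell+1}$ are jointly Gaussian and independent of $Y^{\ell+1}$. They are uncorrelated because $[u^\ell]$ has conditional mean zero given $Z^\ell$. This proves the claim.

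*Step 5: second moments.* The claim gives $\mathbb E[u^\ell]^2=\mathbb E(H^\ell)^2+\mathbb E(F^\ell)^2$ and

$$\mathbb E\,H^{\ell+1}(x)^2=\frac1k\sum_\kappa\mathbb E\Big[H^\ell(\tau_\kappa x)^2+\phi'(Z^\ell(\tau_\kappa x))^2F^\ell(\tau_\kappa x)^2\Big].$$

Averaging over shifts of $x$ removes the sum over $\kappa$, and the recursion telescopes.

For standard jointly Gaussian $Z_0,Z_1,Z_2$, put $\gamma^{ij}=\mathbb E\,\phi'(Z_i)\phi'(Z_j)$. Write $\phi'=(1+\operatorname{sgn})/\sqrt2$. Odd products of signs have mean zero, and $\mathbb E\operatorname{sgn}Z_i\operatorname{sgn}Z_j=2\gamma^{ij}-1$. Therefore

$$\mathbb E\,\phi'(Z_0)^2\phi'(Z_1)\phi'(Z_2)=\gamma^{01}+\gamma^{02}+\gamma^{12}-1.$$

Expanding $(F^h)^2$ and averaging over the data gives $\mathbb E\,\phi'(Z^h)^2(F^h)^2=V_h$ and $\mathbb E(F^h)^2=V_h^\circ$. ∎

## B Kernel Estimates and Proof of Proposition 2

### B.1 Comparison with the reference sequence

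Put $t(c)=3\pi/\sqrt{2(1-c)}$. If $c=\cos\theta$ and $t=t(c)$, then $\theta=3\pi/t+O(t^{-3})$ and $\rho(c)-c=\theta^3/(3\pi)+O(\theta^5)$. Thus $1-\rho(c)=(1-c)(1-2/t+O(t^{-3}))$, and

$$t(\rho(c))=t+1+\frac3{2t}+O(t^{-2}),\qquad \rho'(c)=1-\frac3t+O(t^{-3}).\tag{5}$$

Since $\rho(c)>c$ for $c<1$, the sequence $a_h$ increases to $1$. Equation (5) gives first $t(a_h)\sim h$ and then $t(a_h)=h+O(\log2h)$. It follows that

$$1-a_h\asymp h^{-2},\quad a_{h+1}-a_h\asymp h^{-3},\quad g_{h+1}-g_h\asymp h^{-2},\quad g_h=1-\frac3h+O\Big(\frac{\log2h}{h^2}\Big).\tag{6}$$

As $g_j\ge1/2$ for $j\ge2$, we also have

$$\Pi(h,L)\asymp(h/L)^3\quad(1\le h\le L),\qquad \Pi(h,L)\to\xi^3\quad\text{if }L\to\infty,\ h/L\to\xi>0.\tag{7}$$

**Lemma 1 (Forward kernel).** *Let $x\ne x'$. There are integers $0\le M'\le M$, with $M\ge1$, $M\le C/D$ and $M'+2\ge c/D$, such that*

$$a_{h+M'}\le c_h\le a_{h+M}\qquad(h\ge N).$$

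*Moreover, $t(c_h)-t(a_h)$ converges to a number $s\in[M',M]$. Both statements hold for every simultaneous shift of the pair, with the same $M'$, $M$ and $s$.*

For an MLP, $s$ is the classical Abel coordinate of $\rho$ at its fixed point $1$.

*Proof.* Let $e_h(p)=1-c_h(\tau_px,\tau_px')$ and $\psi(e)=1-\rho(1-e)$. Regard $P$ as a Markov matrix on $\Lambda$. Then

$$e_1=P\big(\tfrac12\|x(\cdot)-x'(\cdot)\|^2\big),\qquad e_{h+1}=P\psi(e_h).$$

The function $\psi$ is increasing and concave on $[0,2]$, with $\psi(0)=0$ and $\psi(2)=1$. Hence $\psi(e)\ge e/2$. Every entry of $P^N$ is at least $k^{-N}$, so

$$e_1\le D^2/2,\qquad e_N\ge(2k)^{-N}D^2.$$

Take the largest $M'\ge0$ with $1-a_{1+M'}\ge D^2/2$, and the smallest $M\ge1$ with $1-a_{N+M}\le(2k)^{-N}D^2$. By (6) these have the stated sizes. Monotonicity of the recursion gives the two-sided bound.

Next we show that $e_h$ becomes flat. Let $\underline e_h,\overline e_h$ be its minimum and maximum. Write $e_h=(1-\omega)\underline e_h+\omega\overline e_h$, where $0\le\omega\le1$ and $\max\omega=1$. Concavity and monotonicity give, by induction on $j$,

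$$(1-P^j\omega)\,\psi^{\circ j}(\underline e_h)+(P^j\omega)\,\psi^{\circ j}(\overline e_h)\le e_{h+j}\le\psi^{\circ j}(\overline e_h).$$

Concavity also gives $\psi^{\circ j}(\underline e_h)/\psi^{\circ j}(\overline e_h)\ge\underline e_h/\overline e_h$. Since $P^N\omega\ge k^{-N}$,

$$1-\underline e_{h+N}/\overline e_{h+N}\le(1-k^{-N})\,(1-\underline e_h/\overline e_h).$$

So $\underline e_h/\overline e_h\to1$ exponentially fast.

Put $t_h=t(1-\overline e_h)$, and for the rest of this proof let constants depend on the pair. The two-sided bound gives $t_h=h+O(\log 2h)$. Since $\psi(\underline e_h)\le\overline e_{h+1}\le\psi(\overline e_h)$, equation (5) yields

$$t_{h+1}-t_h=1+\frac3{2h}+O(h^{-2}\log 2h).$$

The increments of $t(a_h)$ obey the same estimate, so $t_h-t(a_h)$ converges. Exponential flatness gives the same limit at every site. It lies in $[M',M]$ because $t(a_{h+j})-t(a_h)\to j$. ∎

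### B.2 Tangent and backward kernels

**Lemma 2.** *For all pairs of inputs and $N\le h\le L$:*

1. $0\le\gamma_h-g_h\le Cw_L/h^2$.
2. $|\Theta_h-h/4|\le C(w_L+\log2L)$.
3. $0\le\tilde\Gamma_h\le Cw_L/L$.
4. *For fixed $x\neq x'$, if $L\to\infty$ and $h/L\to\xi>0$, then $L\tilde\Gamma_h\to3\xi^2(1-\xi)s$.*
5. *There is $D_0>0$ such that $\tilde\Gamma_h\ge cw_L/L$ whenever $0<D\le D_0$ and $L/3\le h\le L/2$.*

*Proof.* For $x=x'$, parts 1–3 follow from $w_L=L$ and (6). Assume $x\ne x'$. The kernel bounds below hold simultaneously for all shifts of the pair, so they pass through $P$ and $P^*$.

*Part 1.* Lemma 1 and (6) give $0\le\gamma_h-g_h\le g_{h+M}-g_h\le C\min(M,h)/h^2$.

*Part 2.* If $h\le M+N$, then $h\le Cw_L$ and $|\Theta_h|\le h$ suffices. Otherwise put $E_j=\Theta_j-j/4$, so that

$$E_{j+1}=P(\gamma_jE_j)+(c_{j+1}-1)+\frac j4\,P\Big(\gamma_j-1+\frac3j\Big).$$

The last two terms are $O((M+\log2j)/j)$, and $\gamma_j\le g_{j+M}$. Iterating from $j=M+N$ and using (7),

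$$|E_h|\le2(M+N)+C\sum_{j=M+N}^{h-1}\Big(\frac jh\Big)^3\frac{M+\log2j}{j}\le C(M+\log2h).$$

In this case $M\le\min(L,C/D)\le Cw_L$.

*Part 3.* Lemma 1 gives $\Pi(h,L)\le\Gamma_h\le\Pi(h+M,L+M)$. For $i<j$, equations (6) and (7) give

$$\Pi(i+1,j+1)-\Pi(i,j)=\Pi(i+1,j)\,(g_{j+1}-g_{i+1})\le C\Big(\frac{i+1}j\Big)^3\frac1{i+1}\le\frac Cj.$$

Summing $M$ such differences gives $\tilde\Gamma_h\le CM/L$. Also $\tilde\Gamma_h\le1$ and $\tilde\Gamma_L=0$.

*Part 4.* By (5) and Lemma 1, $\gamma_j/g_j=1+(3s+o(1))/j^2$ at every shift. Multiplying over $h<j\le L$ gives

$$\Gamma_h/\Pi(h,L)=1+3s(1/h-1/L)+o(1/L).$$

Now apply (7).

*Part 5.* For small $D$ we have $M'\ge c/D$. For $h<j\le L$, equation (6) then gives $\gamma_j\ge g_{j+M'}\ge g_j(1+cw_L/L^2)$. There are at least $L/2$ factors, and $\Pi(h,L)\ge c$. ∎

### B.3 Positivity of the energy

We have $c_h-a_h=\frac{9\pi^2}2\big(t(a_h)^{-2}-t(c_h)^{-2}\big)$. Lemma 1 therefore gives $h^3(c_h-a_h)\to9\pi^2s$ and $1+s\asymp1/D$. By (6), $0\le h^3(c_h-a_h)\le C/D$ for $h\ge N$. Put $J_h=\langle c_h-a_h\rangle_R$. Dominated convergence under (A2) gives

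$$h^3J_h\to9\pi^2\mathcal E.\tag{8}$$

It remains to show that $J_h$ is at least a positive multiple of $h^{-3}$ when $R\ne0$.

Since $\rho''(c)=1/(\pi\sqrt{1-c^2})$,

$$\rho(c)=\frac1\pi+\frac c2+\sum_{j\ge1}\rho_{2j}c^{2j},\qquad\rho_{2j}>0,\qquad\rho(1)=1.$$

Thus $c_h$ is a power series in the variables $\lambda_p=\langle x(p),x'(p)\rangle$. Its coefficients are nonnegative and sum to one, and its constant term is $a_{h+1}>a_h$. Every monomial satisfies

$$\Big\langle\prod_p\lambda_p^{j_p}\Big\rangle_R=\Big\|\int R(x)\otimes\bigotimes_px(p)^{\otimes j_p}\,\mu(dx)\Big\|^2\ge0.\tag{9}$$

If $R\ne0$, the Stone–Weierstrass theorem shows that (9) is strict for some monomial.

Write $\succeq$ for comparison of coefficients. From $c_{h+1}\succeq\frac1\pi+\frac12Pc_h$ we obtain $c_{N+1}\succeq\varepsilon(1+\sum_p\lambda_p)$ for some $\varepsilon>0$. All even powers occur in $\rho$, so every monomial has a positive coefficient in $c_{N+2}-a_{N+2}$. Hence $J_{N+2}>0$.

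For $h\ge2$ we have $a_h\ge0$, and the binomial theorem gives $\rho(c_h)-\rho(a_h)\succeq g_h(c_h-a_h)$. The measure $R\mu$ is shift invariant, so $\langle PF\rangle_R=\langle F\rangle_R$. With (9), this gives $J_{h+1}\ge g_hJ_h$. Therefore $J_h\ge\Pi(N+1,h-1)J_{N+2}$, and (7) and (8) imply $\mathcal E>0$. ∎

## C Proof of Proposition 3

### C.1 The single-example term

Condition (A2) implies that $\mu$ has no atoms. In $Q_L^1$, the inputs $X_1$ and $X_2$ are shifts of one example, and $X_0$ almost surely differs from both. By (A1), $X_1=X_2$ exactly when the two shifts agree. This event has probability $1/N$ and is independent of the label.

Let $h/L\to\xi>0$. By Lemma 2, $\Theta_h^{01}/h$ and $\Theta_h^{02}/h$ tend to $1/4$, and the gate factor in $V_h$ tends to $2$. The factor $\Gamma_h^{12}$ equals $1$ if $X_1=X_2$ and otherwise tends to $\xi^3$. The terms $V_h^\circ/L$ sum to $O(L^2)$. Bounded convergence gives

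$$\frac{Q_L^1}{L^3}\to\frac{\sigma^2}8\int_0^1(1-\xi)\xi^2\Big(\frac1N+\frac{N-1}N\xi^3\Big)d\xi=\sigma^2\Big(\frac1{96N}+\frac{N-1}{336N}\Big)=A_N\sigma^2.$$

Labels enter only through the bounded weight $\|r\|^2$, so the convergence is uniform over labelings.

### C.2 The population term

**Lemma 3.** *Suppose only that $\mu$ has no atoms, and define*

$$\Xi_L=\frac1{8L^2}\sum_{h=N}^L\Big(1-\frac hL\Big)h^2\,\tilde\Gamma_h.$$

*Then, uniformly over labelings with a given bound on $\|r\|$,*

$$Q_L^\infty=\frac{\|m\|^2L^3}{336}+L^2\langle\Xi_L\rangle_R+o\big(\|m\|^2L^3+L^2I_L\big).$$

*Proof.* Here $X_0,X_1,X_2$ are independent, so $r_i$ may be replaced by $R_i=R(X_i)$. Layers $h<N$ contribute $O(1)$. All estimates below are uniform over $N\le h\le L$. Put

$$T_L=\|m\|^2L^2+LI_L,\qquad \varepsilon_L=\frac1L\sup_x\int w_L(x,x')\,\mu(dx').$$

For every $\delta>0$, we have $\varepsilon_L\le\sup_x\mu\{D(x,\cdot)\le\delta\}+1/(L\delta)$. An atomless probability measure on a compact metric space gives uniformly small mass to small balls, so $\varepsilon_L\to0$.

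*Step 1: remove the gates.* Let $\Phi_h=\mathbb E[\langle R_1,R_2\rangle\Theta_h^{01}\Theta_h^{02}\Gamma_h^{12}]$. Lemma 2(1) and $|\Theta_h|\le h$ give

$$V_h=(3g_h-1)\Phi_h+O(I_L),\qquad V_h^\circ=g_h\Phi_h+O(I_L).\tag{10}$$

We split $\Phi_h$ according to $\Gamma_h=\Pi(h,L)+\tilde\Gamma_h$.

*Step 2: the common part.* The first piece equals $\Pi(h,L)\,\mathbb E\|\frac h4m+\zeta_h(X_0)\|^2$, where

$$\zeta_h(x)=\int\big(\Theta_h(x,x')-h/4\big)R(x')\,\mu(dx').$$

Lemma 2(2) gives

$$\mathbb E\|\zeta_h\|^2\le C(\varepsilon_LLI_L+\log^22L)=o(LI_L).$$

By Cauchy–Schwarz, the cross term is $o(\|m\|L\sqrt{LI_L})=o(T_L)$. This piece is therefore $\frac{h^2}{16}\Pi(h,L)\|m\|^2+o(T_L)$.

*Step 3: the input-dependent part.* Uniformly in $X_1$ and $X_2$, Lemma 2(2) gives

$$\mathbb E_{X_0}\big|\Theta_h^{01}\Theta_h^{02}-h^2/16\big|\le CL(\varepsilon_LL+\log2L)=o(L^2).$$

Lemma 2(3) gives $\mathbb E\,\tilde\Gamma_h^{12}\le CI_L/L$. The second piece is therefore $\frac{h^2}{16}\langle\tilde\Gamma_h\rangle_R+o(LI_L)$.

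*Step 4: sum over layers.* We have shown that

$$\Phi_h=\frac{h^2}{16}\Big(\Pi(h,L)\|m\|^2+\langle\tilde\Gamma_h\rangle_R\Big)+o(T_L),$$

and in particular $\Phi_h=O(T_L)$. Insert this into (10). Replacing $3g_h-1$ by $2$ costs $O(T_L\log2L)$ in total. The terms $V_h^\circ/L$ and the errors $O(I_L)$ sum to $O(T_L)$. All of these are $o(LT_L)$. Finally, by (7),

$$\frac1{8L^3}\sum_h\Big(1-\frac hL\Big)h^2\,\Pi(h,L)\to\frac18\int_0^1(1-\xi)\xi^5\,d\xi=\frac1{336}.\qquad∎$$

**Completion of the proof.** Under (A2), $I_L$ is bounded. Lemma 2(3) gives $0\le\Xi_L\le Cw_L\le C/D$. For each pair $x\ne x'$, Lemma 2(4) and bounded convergence give

$$\Xi_L\to\frac{3s}8\int_0^1\xi^4(1-\xi)^2\,d\xi=\frac s{280}.$$

By domination, this convergence holds in $L^1(\mu\otimes\mu)$. Thus $\langle\Xi_L\rangle_R=\mathcal E/280+o(1)$, uniformly over $R$ with a given bound. Combining this with Lemma 3, Sec. C.1 and (1) proves (2). ∎

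## D Proofs of Propositions 4 and 5

### D.1 Low-dimensional data

The measure $\mu$ has no atoms. Uniformly for $x$ in its support,

$$\int w_L(x,x')\,\mu(dx')=\int_0^L\mu\{D(x,\cdot)<1/u\}\,du\asymp I_L\asymp\begin{cases}L^{1-\beta},&\beta<1,\\ \log L,&\beta=1.\end{cases}$$

In particular, $I_L\to\infty$.

Lemma 2(3) and 2(5) give $0\le\Xi_L\le Cw_L$ everywhere, and $\Xi_L\ge cw_L$ when $0<D\le D_0$ and $L$ is large. Pairs with $D>D_0$ contribute $O(1)$ to the integral above. Hence

$$\iint\Xi_L(x,x')\,\|R(x)\|^2\,d\mu\,d\mu\asymp I_L.$$

Let $\omega_R$ be the modulus of continuity of $R$ on the compact support of $\mu$. Replacing $\|R(x)\|^2$ by $\langle R(x),R(x')\rangle$ changes the last integral by at most $C(\omega_R(\delta)I_L+1/\delta)$, for every $\delta>0$. The change is therefore $o(I_L)$, and $\langle\Xi_L\rangle_R\asymp I_L$.

Lemma 3 with $m=0$ now gives $Q_L^\infty\asymp L^2I_L$. Solving $\bar S=1$ proves Proposition 4. ∎

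### D.2 The fan-in head

The rescalings of the head and of the learning rates cancel in (4). The only change is that $\hat r_b=y_b-f(x_b)$ stays random, with moments bounded in $n$.

The quantity $\|u^\ell\|^2/n$ is a quadratic form in the $\hat r_b$. Appendix A applies to arbitrary fixed residual vectors. By polarization and the moment bounds, the coefficients of this form converge in $L^2$ to constants. Proposition 1 therefore holds with $\langle r_b,r_{b'}\rangle$ replaced by

$$\lim_{n\to\infty}\mathbb E\langle\hat r_b,\hat r_{b'}\rangle=\langle y_b,y_{b'}\rangle+\frac{n_{\rm out}}{N^2}\sum_{p,q}\rho\big(c_L(\tau_px_b,\tau_qx_{b'})\big),$$

where the expectation is over the weights.

Each summand lies in $[a_{L+1},1]$ and so equals $1+O(L^{-2})$. Replacing it by $1$ changes $Q_L^1$ and $Q_L^\infty$ by $O(L)$. The resulting expressions are those for the residual vector $(y,\sqrt{n_{\rm out}})$. Appendix C applies to any bounded residual, which gives the stated formula.

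If the initial output is subtracted, then $\hat r_b=r_b$ exactly, and all earlier proofs apply without change. ∎
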